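# Species tree estimation using ASTRAL: how many genes does a long branch need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known sample complexity bounds for ASTRAL depend on the shortest branch of the species tree, and become vacuous as soon as one branch is too short to resolve. We ask how many genes ASTRAL needs for one given branch, whatever the lengths of the others. For a branch of length $\ell=O(1)$ that separates $s\ll n$ of the $n$ species from the rest, exact ASTRAL needs $\Theta\big((n/s)^2\ell^{-2}\log s\big)$ true gene trees in the worst case, although a simple alternative needs only $O(\ell^{-2}\log n)$. A single short branch can cause the quadratic dependence on $n$. The losses can also accumulate. There are species trees on which one gene tree has on average 99% of the true branches, while exact ASTRAL, run on many such gene trees, misses on average 99% of them. Finally, for arbitrary input trees, a bipartition is guaranteed to appear in the output if its frequency exceeds $(n-1)/(n+2)$, and this threshold is sharp.

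## 1 Introduction

Different regions of a genome can have different genealogies, and these gene trees need not agree with the species tree. A major cause is incomplete lineage sorting, which is usually described by the multispecies coalescent (MSC) model [18]. In this model, lineages are traced backwards through the species tree, and any two lineages in the same branch merge at rate one. A branch that is long in these coalescent units appears in most gene trees. A short branch leaves only a faint signal.

Summary methods estimate the species tree from a collection of gene trees. ASTRAL [13, 14] looks for the binary tree that shares the most quartet topologies with the input. Following [19], we write ASTRAL\* for the exact solution of this problem. ASTRAL-I and ASTRAL-II optimize the same score over trees built from a restricted set of bipartitions, which includes those of the gene trees.

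Shekhar, Roch and Mirarab [19] proved that order $f^{-2}\log n$ genes are sufficient, and sometimes necessary, for ASTRAL\* to return the whole species tree, where $f$ is the shortest branch length. Later work refined the error probability [5], allowed for gene duplication and loss [9], and improved the bound of [20] on the number of genes needed to observe every true bipartition [11]. These results all concern the whole tree. A large phylogeny, however, will often contain a branch that the available genes cannot resolve, and one then wants to know whether the other branches are safe.

The simulations in [19] show that long and short branches interact: lengthening one branch made the short branches near it harder for ASTRAL. The authors point out that this does not show the long branch to be hard itself. We study that converse effect. *Can short branches prevent ASTRAL from finding a long one?*

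For distance methods, the corresponding question has reassuring answers. Neighbor joining recovers every edge whose length exceeds four times the largest error in the distances [12], as Atteson had conjectured [3]. There are also sequence-based algorithms whose guarantees for long edges do not depend on the short ones [6]. For the ASTRAL objective, the closest work we know is by Lafond and Scornavacca [10]. They show that an optimal tree can omit a *quartet* found in every input tree, and their hardness proof uses very large clades to control the optimum. We use large clades in the same spirit. Their inputs are chosen adversarially, however, so their examples do not give sample complexity bounds.

In this paper, we show that the answer is yes, and we determine the size of the effect. We give an upper bound for a single branch that does not involve $f$, together with a matching lower bound. For small clades, the required number of genes is quadratic in $n$. We then show that ASTRAL\* can lose almost all the branches of a species tree, even though each gene tree has almost all of them. These failures occur with error-free gene trees drawn from the MSC.

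## 2 Theoretical bounds

We state the results here and prove them in the appendix.

The species tree is binary and has $n$ leaves, with one lineage sampled from each. The input consists of $m$ independent unrooted gene tree topologies. A *branch* is an internal edge of the unrooted species tree, identified with its bipartition $A|B$. For a branch of length $\ell$ we write
$$s=|A|\le t=|B|,\qquad \delta=1-e^{-\ell},$$
and call $s$ its *size*. ASTRAL\* *recovers* a bipartition if every tree of maximum score displays it, and *loses* it if none does. Our results therefore hold under any rule for breaking ties.

### 2.1 Upper bounds

**Theorem 2.1.** *In any species tree, ASTRAL\* recovers a given branch of length $\ell$ and size $s$ with probability at least $1-\epsilon$ if*
$$m\ \ge\ 15\Big(\frac{n-s}{s}\Big)^2\frac1{\delta^2}\log\frac{2s^4}{\epsilon}.$$

**Remark.** For a branch with a constant fraction of the species on each side, the bound is $O(\delta^{-2}\log n)$. For a cherry ($s=2$), it is $O(\delta^{-2}n^2)$.

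The proof (Appendix A.2) takes a tree that lacks $A|B$, restricts it to the two sides, and joins the pieces at randomly chosen points. We show that this raises the score on average. The same argument gives an exact result that needs no model.

**Theorem 2.2.** *Let the input be any list of binary trees on the same $n\ge4$ leaves. ASTRAL\* recovers every bipartition displayed by a fraction*
$$p>\frac{n-1}{n+2}$$
*of the trees. For every rational $0\le p<(n-1)/(n+2)$, there is an input on which ASTRAL\* loses a bipartition of frequency $p$.*

### 2.2 Lower bounds

The dependence on $n/s$ has a simple cause. About $n^2$ quartets hold a cherry $\{a,a'\}$ together, while about $n^3$ quartets decide where each of its two leaves goes. Near a short branch, the second kind can be dominated by sampling noise of size $m^{-1/2}$. This noise can pull $a$ and $a'$ in different directions until $m$ is of order $n^2$.

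#### 2.2.1 A cherry next to one short branch ($s=2$)

Let $n=3k+2$ and consider the species tree
$$\Big(\big((a,a'){:}\,\ell,\ B_1\big){:}\,\tfrac f2,\ \ (B_2,B_3){:}\,\tfrac f2\Big).\tag{1}$$
Each $B_i$ is a clade of $k$ species whose stem and internal branches have length at least $g$. As an unrooted tree, (1) has just one short branch, of length $f$.

**Theorem 2.3.** *Fix $\ell>0$. Let $m\to\infty$ with $m/n^2\to0$, $mf^2\to0$ and $nme^{-g}\to0$. The probability that ASTRAL\* loses the cherry $\{a,a'\}$ of (1) tends to*
$$\Psi(\ell)=\frac23-\frac{3}{4\pi^2}\Big[\arccos^2(-r)-\arccos^2(r/2)\Big]>0,\qquad r=1-\tfrac35e^{-\ell}.$$
*The same holds for ASTRAL-I and ASTRAL-II.*

The proof (Appendix A.4) reduces the problem to two correlated votes among three candidates.

#### 2.2.2 Larger clades ($s\ge2$)

We next match the dependence of Theorem 2.1 on $n$, $s$, $\ell$ and $\epsilon$.

**Theorem 2.4.** *For every $\ell_0>0$ there are constants $c,\epsilon_0>0$ such that the following holds whenever $0<\ell\le\ell_0$ and $2\le s\le cn$.*

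*(a) For every $0<\epsilon\le\epsilon_0$, some species tree on $n$ leaves has a branch of length $\ell$ and size $s$ that ASTRAL\* loses with probability greater than $\epsilon$ for every*
$$m\ \le\ c\Big(\frac ns\Big)^2\frac1{\delta^2}\log\frac s\epsilon .$$

*(b) For every $\eta>0$ there is $K=K(\eta,\ell_0)$ such that, if $s\ge K$, some species tree on $n$ leaves has a branch of length $\ell$ and size $s$ that is lost with probability greater than $1-\eta$ for every $K\le m\le c(n/s)^2\delta^{-2}\log s$.*

The proof (Appendix A.5) replaces the cherry in (1) by a rapid radiation of $s$ species. Each of them has its own chance of being pulled out of the clade, which produces the factor $\log s$.

#### 2.2.3 Almost all branches at once

One might hope that only a few branches of any tree can be affected. This is not the case.

**Theorem 2.5.** *For every $\epsilon\in(0,1)$ there is $m_0$ such that, for every $m_1\ge m_0$, some species tree has both of the following properties.*

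1. *The expected fraction of its branches displayed by a single gene tree exceeds $1-\epsilon$.*
2. *For every $m_0\le m\le m_1$, the expected fraction of its branches lost by ASTRAL\* exceeds $1-\epsilon$.*

**Remark.** Given one gene tree, ASTRAL\* returns that tree. On these species trees, its expected normalized Robinson–Foulds error is therefore below $\epsilon$ at $m=1$. It then exceeds $1-\epsilon$ over an arbitrarily long range of $m$, before consistency brings it back to zero.

The proof (Appendix A.6) uses clades of rapidly decreasing sizes, so that ASTRAL\* places each leaf by a sequence of noisy three-way votes. Two nearby leaves have highly correlated votes, but we show that a long enough sequence almost always separates them.

### 2.3 Summary of results

For $\ell\le\ell_0$, $s\le cn$ and $\epsilon\le\epsilon_0$, the worst-case number of genes that ASTRAL\* needs to recover a branch with probability $1-\epsilon$ is
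$$\Theta\Big(\frac{n^2}{s^2\ell^2}\log\frac s\epsilon\Big),$$
with constants depending only on $\ell_0$. With too few genes, its output can be far less accurate than a single gene tree.

## 3 Numerical illustration

The table evaluates the limit in Theorem 2.3; the values come from the formula, not from simulation. For comparison, it gives the limiting probability $\frac45e^{-\ell}$ that one gene tree lacks the cherry.

| $\ell$ | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
| One gene tree lacks the cherry | 0.294 | 0.108 | 0.040 | 0.005 |
| ASTRAL loses the cherry | 0.309 | 0.189 | 0.115 | 0.043 |

As $\ell$ grows, $\Psi(\ell)\approx0.52\,e^{-\ell/2}$. The error of ASTRAL is thus of the order of the square root of the error of a single gene.

The mechanism does not need extreme values of $n$. Suppose all gene trees display the branches in and above the $B_i$. The proof shows that the cherry is lost whenever $a$ and $a'$ prefer different clades $B_i$, each by more than $9m/(n-2)$ genes. For $n=1001$ and $m=400$, a margin of 4 genes is enough, whereas the difference between two counts has a standard deviation of about 16.

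## 4 Discussion

### 4.1 Protecting long branches

The factor $(n/s)^2$ is caused by the objective and can be avoided. Call $A|B$ *unopposed* if every quartet topology $aa'|bb'$, with $a,a'\in A$ and $b,b'\in B$, is strictly more frequent than each alternative. The unopposed bipartitions are compatible. They form the $Q^*$ tree, which can be computed in polynomial time [4]; its rooted analogue was studied under the MSC in [8].

By Hoeffding's inequality and a union bound, as in [19], all branches of length at least $\ell$ are unopposed with probability at least $1-\epsilon$ once $m\ge2\delta^{-2}\log(n^4/\epsilon)$. Maximizing the quartet score over refinements of the $Q^*$ tree therefore keeps the whole-tree guarantee and also protects every long branch. ASTRAL can already be run with a constraint tree [17].

### 4.2 ASTRAL-I and ASTRAL-II

Theorem 2.3 and the example in Theorem 2.2 apply to the constrained versions, because the offending tree is itself among the gene trees. Our other results concern ASTRAL\*. We do not know whether a restricted search space prevents the behavior in Theorem 2.5.

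### 4.3 Practical implications

Under the MSC, a bipartition with probability at least $1/3$ belongs to the species tree [2]. If a clade occurs in most gene trees but is absent from the ASTRAL tree, its absence should not be read as evidence against it. Our results point to small clades attached near poorly resolved divergences between large groups as being at particular risk.

The bounds are worst-case statements, and we have not optimized the constants. The trees in Theorem 2.5 are astronomically large, and we do not know whether a size polynomial in $m$ is possible. We have also not determined the sharp dependence on $\ell$ as $\ell\to\infty$.

## Appendix A: Proofs

### A.1 Notation and definitions

Let $\hat p(ab|cd)$ be the fraction of input trees that display $ab|cd$. The score of a binary tree $T$ is $\sum_q\hat p(T|_q)$, where $q$ ranges over all sets of four leaves. Given a triple $\beta$ of leaves and another leaf $x$, the *partner* of $x$ in $\beta$ is the leaf paired with $x$ in the topology induced on $\beta\cup\{x\}$.

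We use three standard properties of the MSC.

**(M1)** A gene tree restricted to a set of species follows the MSC on the restricted species tree. A quartet with internal path length $d$ has the species tree topology with probability $1-\frac23e^{-d}$, and each other topology with probability $\frac13e^{-d}$ [1].

**(M2)** If a clade has a stem of length $\ell$, a gene tree lacks its bipartition with probability at most $3e^{-\ell}$. Indeed, the time for the entering lineages to merge is stochastically at most $E_2+R$, where $R=\sum_{i\ge3}E_i$ and the $E_i$ are independent exponentials with rates $\binom i2$. We have $P(E_2+R>\ell)\le e^{-\ell}\,\mathbb E e^R=3e^{-\ell}$.

**(M3)** The law of the gene tree topology is continuous in the branch lengths on $[0,\infty]$. We may therefore use polytomies and infinite branches in constructions. Strict inequalities proved for finitely many $m$ persist for a nearby binary tree with positive finite lengths.

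We also use the following published results.

**(P1)** An average of $m$ independent variables in $[-1,1]$ exceeds its mean by $x$ or more with probability at most $e^{-mx^2/2}$ (Hoeffding). An average of $m$ independent centered vectors of norm at most 1 in a Hilbert space has norm at least $x$ with probability at most $2e^{-mx^2/2}$ [16, Theorem 3.5].

Call $\xi,\xi'$ *$r$-correlated* if $\xi$ is a centered Gaussian vector and $\xi'=r\xi+\sqrt{1-r^2}\,\xi''$, where $\xi''$ is an independent copy of $\xi$.

**(P2)** For $0\le r\le1$ and any Borel set $S$, we have $P(\xi\in S,\ \xi'\in S)\le P(\xi\in S)^{2/(1+r)}$. This is Gaussian hypercontractivity applied to an indicator [15, Chapter 11].

**(P3)** If $\xi$ is isotropic in the plane $\{x\in\mathbb R^3:x_1+x_2+x_3=0\}$, then $\xi$ and $\xi'$ have their largest coordinate in the same position with probability $\frac13+\frac3{4\pi^2}[\arccos^2(-r)-\arccos^2(r/2)]$ [7].

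### A.2 Proof of Theorem 2.1

We first give a deterministic condition for recovering a bipartition $A|B$ with $2\le s\le t$. Put
$$\gamma=\min\big[\hat p(aa'|bb')-\hat p(ab|a'b')\big],$$
where the minimum is over distinct $a,a'\in A$ and distinct $b,b'\in B$.

For a triple $\beta\subseteq B$ and $u\in\beta$, let $D_{aa'}(\beta,u)$ be the frequency with which $a$ has partner $u$ in $\beta$, minus the corresponding frequency for $a'$. Define
$$X=\max_{a,a'}\Big(\frac3{t^3}\sum_{\beta,u}D_{aa'}(\beta,u)^2\Big)^{1/2},\qquad X_\infty=\max_{a,a',\beta,u,u'}\big[D_{aa'}(\beta,u)-D_{aa'}(\beta,u')\big].$$
Define $Y$ and $Y_\infty$ in the same way with $(A,s)$ and $(B,t)$ exchanged. These quantities are zero when there are no triples.

**Lemma A.1.** *ASTRAL\* recovers $A|B$ if either of the following holds:*
$$\gamma>\frac{2t}{3s}X+\frac{2s}{3t}Y,\tag{2}$$
$$\gamma>\frac{t-2}{3s}X_\infty+\frac{s-2}{3t}Y_\infty.\tag{3}$$

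*Proof.* Let $T$ be a binary tree that does not display $A|B$. Let $N\ge1$ be the number of quartets $\{a,a',b,b'\}$ on which $T$ does not induce $aa'|bb'$.

Choose $a_0\in A$ and $b_0\in B$ uniformly. Take $T|_{A\cup\{b_0\}}$ and $T|_{B\cup\{a_0\}}$, delete $b_0$ from the first and $a_0$ from the second, and join their former neighbors by an edge. Call the resulting binary tree $T'$. We bound the expected change in score from $T$ to $T'$.

Quartets inside $A$ or inside $B$ do not change. Quartets with two leaves on each side gain at least $\gamma N$ in total.

Now consider the quartets $\beta\cup\{a\}$ with $\beta\subseteq B$. Let $u_a(\beta)$ be the partner of $a$ in $T$. In $T'$, every $a\in A$ has partner $u_{a_0}(\beta)$. Averaging over $a_0$ and grouping the terms by unordered pairs, the expected loss on these quartets is
$$\frac1s\sum_{\{a,a'\}\subseteq A}L_{aa'},\qquad L_{aa'}=\sum_\beta\big[D_{aa'}(\beta,u_a(\beta))-D_{aa'}(\beta,u_{a'}(\beta))\big].$$

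Fix $a,a'$. The subtrees hanging from the path between them in $T$ partition $B$. Let $e_2$ be the number of pairs in two different parts, and $e_3$ the number of triples in three different parts. A pair $b,b'$ lies in different parts exactly when $T$ does not induce $aa'|bb'$. Hence the sum of $e_2$ over all $\{a,a'\}$ is $N$. Also, $u_a(\beta)\ne u_{a'}(\beta)$ exactly when $\beta$ meets three different parts. So $L_{aa'}$ has at most $e_3$ nonzero terms.

We have
$$3e_3\le(t-2)e_2,\qquad 3te_3\le2e_2^2 .$$
The first inequality follows by counting pairs inside triples. For the second, if the parts have sizes $y_i$, then
$$2e_2^2-3te_3=2\sum_{i<j}y_i^2y_j^2+\sum_i\ \sum_{j<l,\ j,l\ne i}y_i^2y_jy_l\ \ge0.$$
The first inequality gives $L_{aa'}\le\frac{t-2}3e_2X_\infty$. The second, with Cauchy–Schwarz, gives
$$L_{aa'}\le\sqrt{e_3}\,\Big(2\sum_{\beta,u}D_{aa'}(\beta,u)^2\Big)^{1/2}\le\sqrt{\frac{2e_2^2}{3t}\cdot\frac{2t^3}3}\;X=\frac{2t}3e_2X .$$
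The expected loss is therefore at most $N\min\{\frac{2t}{3s}X,\ \frac{t-2}{3s}X_\infty\}$.

The symmetric bound holds for quartets with three leaves in $A$. Under (2) or (3), the expected change in score is positive, so $T$ is not optimal. ∎

*Proof of Theorem 2.1.* Put $\rho=t/s\ge1$ and $z=m\delta^2/(15\rho^2)$. The hypothesis says that $z\ge\log(2s^4/\epsilon)$. We may assume $\epsilon<1$, so $z>1$.

By (M1), each of the at most $s^2t^2/2$ differences defining $\gamma$ has mean at least $\delta$. By (P1),
$$P(\gamma\le\delta/2)\le\tfrac12s^2t^2e^{-m\delta^2/8}\le\tfrac12s^2t^2e^{-\rho^2z}.$$

Since $A|B$ is a branch, neither the topology nor the internal length of the species tree on $\beta\cup\{a\}$ depends on $a\in A$. So $D_{aa'}$ is an average of $m$ independent centered vectors. The squared entries of each vector sum to at most $2\binom t3\le t^3/3$. The same reasoning applies with $A$ and $B$ exchanged. Since $9/128>1/15$, (P1) and a union bound give
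$$P\Big(X\ge\frac{3\delta}{8\rho}\Big)\le s^2e^{-z},\qquad P\Big(Y\ge\frac{3\delta}8\Big)\le t^2e^{-\rho^2z}.$$

Outside these three events, the right side of (2) is below $\delta/2<\gamma$. As $z>1$, we have $\rho^2e^{-\rho^2z}\le e^{-z}$. The failure probability is thus at most
$$s^2e^{-z}+s^4\rho^2e^{-\rho^2z}\le2s^4e^{-z}\le\epsilon.\qquad∎$$

### A.3 Proof of Theorem 2.2

Trivial bipartitions are displayed by every tree, so let $s,t\ge2$. An input tree that displays $A|B$ contributes zero to every $D_{aa'}$ and $D_{bb'}$. Hence $X_\infty,Y_\infty\le2(1-p)$, and also $\gamma\ge2p-1$. Condition (3) then holds if
$$2p-1>(1-p)\frac{n-4}3,$$
which is equivalent to $p>(n-1)/(n+2)$.

For sharpness, let $t=n-2$. Take the caterpillars with leaf orders
$$(a,a',b_1,\dots,b_t),\qquad(b_1,\dots,b_t,a,a'),\qquad(a,b_1,\dots,b_t,a')$$
in proportions $p/2$, $p/2$ and $1-p$. The cherry $\{a,a'\}$ has frequency $p$.

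In a triple $b_i,b_j,b_l$ with $i<j<l$, the leaf $a$ has partner $b_i$ with frequency $1-p/2$ and partner $b_l$ with frequency $p/2$. For $a'$ the two frequencies are exchanged. A tree containing the cherry gives $a$ and $a'$ the same partner, so it scores at most $\binom t4+\binom t3+p\binom t2$. The third caterpillar scores $\binom t4+(2-p)\binom t3+(1-p)\binom t2$. This is larger exactly when $(1-p)(n-4)/3>2p-1$. ∎

We will repeatedly use the case $p=1$: a bipartition displayed by all gene trees is displayed by every optimal tree.

### A.4 Proof of Theorem 2.3

By (M2), with probability at least $1-3nme^{-g}\to1$, all gene trees display all branches in and above the $B_i$. Then so does every optimal tree. The gene trees and the optimal trees are thus among the 15 binary trees on the five units $a,a',B_1,B_2,B_3$.

Fix $b_i\in B_i$. Let $w_a(i)$ be the frequency with which $a$ has partner $b_i$ in $\{b_1,b_2,b_3\}$, and define $w_{a'}$ likewise. Up to a common constant, a candidate tree in which $a$ and $a'$ have partners $b_i$ and $b_j$ has score
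$$k^3\big[w_a(i)+w_{a'}(j)\big]+Q,\qquad0\le Q\le3k^2 .\tag{4}$$
Here $Q$ is the contribution of the quartets made of $a$, $a'$ and leaves from two different clades.

Suppose first that $f=0$. With probability $\delta$, the lineages of $a$ and $a'$ merge in their stem. Otherwise, by exchangeability, the gene tree on $a,a',b_1,b_2,b_3$ is uniform over the 15 topologies. In that case $a'$ attaches to a uniform edge of the tree on the other four leaves, and three of the five edges give it the same partner as $a$. The partners therefore agree with probability $1-\frac25e^{-\ell}=\frac13+\frac23r$.

The joint law of the partners is invariant under permutations of the three clades. Hence the cross-covariance matrix of their indicator vectors is $r$ times the covariance matrix of either vector.

For $f>0$, the law of the five-leaf gene tree changes by $O(f)$ in total variation. Since $f\sqrt m\to0$, the central limit theorem shows that $\sqrt m(w_a-\frac13)$ and $\sqrt m(w_{a'}-\frac13)$ converge jointly to an $r$-correlated pair as in (P3).

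The limit has no ties, and $\sqrt m/k\to0$. So, with probability tending to 1, the largest entry of each of $w_a$ and $w_{a'}$ exceeds the other two by more than $3/k$. By (4), every optimal tree then gives both leaves their most frequent partners.

If these partners differ, the cherry is lost. If they agree, the optimum is decided by $Q$. With probability tending to 1, each $aa'|b_ib_j$ is strictly the most frequent topology on its quartet, and the cherry is then recovered. Now (P3) gives the limit $\Psi(\ell)$. It is positive because the limiting pair has a positive joint density when $r<1$.

Finally, each of the 15 trees has probability bounded away from zero. With probability tending to 1, all of them occur among the gene trees. They are then all feasible for ASTRAL-I and ASTRAL-II, whose optima coincide with those of ASTRAL\*. ∎

### A.5 Proof of Theorem 2.4

By (M3), we may use the following tree. Its root has four children. One is a star on a set $A$ of $s$ leaves, with a stem of length $\ell$. The others are clades $B_1,B_2,B_3$ of nearly equal sizes, with infinite stems.

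Set $\Lambda=\log(s/\epsilon)$ in part (a) and $\Lambda=\log s$ in part (b). Put
$$\kappa=\frac{e^{-3\ell_0}}{1800},\qquad c=\frac{\kappa^4}{2^{19}},\qquad\rho=\frac ns\ge\frac1c,\qquad u=\frac{\kappa^2}2\min\Big\{1,\sqrt{\Lambda/m}\Big\}.$$
Then $|B_i|\ge n/4$ and $m\le c\rho^2\delta^{-2}\Lambda$.

Define $w_a(i)$ as in A.4. Say that $a\in A$ *favors* $j$ if $w_a(j)\ge w_a(i)+u$ for both $i\ne j$. Let $F$ be the event that some leaf of $A$ favors 1 and some leaf of $A$ favors 2.

**Step 1: the branch is lost with probability at least $P(F)-e^{-\Lambda}$.**

Every optimal tree displays the three clades $B_i$. Suppose that $F$ occurs and that an optimal tree also displays $A$, as the sister of $B_i$, say. Choose a leaf $a$ that favors some $j\ne i$, and move it to the stem of $B_j$.

Among the quartets consisting of $a$ and three leaves outside $A$, only those meeting all of $B_1,B_2,B_3$ change. They gain at least $un^3/64$ in total. At most $sn^2/2$ other quartets contain $a$. Put $x=\rho u/64$. If each of these other quartets loses less than $2x$, the score increases, which is a contradiction.

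If $m\le\Lambda$, then $2x=\rho\kappa^2/64>1$, so this condition always holds.

If $m>\Lambda$, then $x=\frac{\kappa^2}{128}\rho\sqrt{\Lambda/m}$, whereas $\delta\le\sqrt c\,\rho\sqrt{\Lambda/m}<x$. Quartets with two leaves in the same $B_l$ do not change. Every other quartet with at least two leaves in $A$ has internal length $0$ or $\ell$, so the probabilities of its topologies differ by at most $\delta$. It therefore suffices that no difference between two frequencies on the same quartet exceeds its mean by $x$ or more. By (P1), this fails with probability at most
$$n^4e^{-mx^2/2}=n^4e^{-\kappa^4\rho^2\Lambda/2^{15}}\le n^4e^{-16\rho\Lambda}\le e^{-\Lambda}.$$
The last inequality uses $\log n=\log s+\log\rho\le3\rho\Lambda$.

**Step 2: a lower bound on $P(F)$.**

By (M1), the star can be enlarged indefinitely without changing the law on the original leaves. The partners of its leaves in one gene tree thus extend to an infinite exchangeable sequence. By de Finetti's theorem, they are conditionally independent with a common random law $\pi=(\pi_1,\pi_2,\pi_3)$. By symmetry, $\mathbb E\pi_i=1/3$.

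Three given leaves of $A$ reach the root unmerged with probability $e^{-3\ell}$. Among these lineages and those of $b_1,b_2,b_3$, the first three mergers then pair them with $b_1,b_2,b_3$ in order with probability $1/(15\cdot10\cdot6)$. Hence
$$\mathbb E\min_i\pi_i\ge\mathbb E[\pi_1\pi_2\pi_3]\ge2\kappa.$$
Call a gene *mixed* if $\min_i\pi_i\ge\kappa$. It follows that each gene is mixed with probability at least $\kappa$.

Fix $M\ge3$ and suppose that $m\ge m_M:=4(M+2)^2/\kappa^4$. By Chebyshev's inequality, with probability at least $1-3/M^2-4/(\kappa m)$, both of the following hold:

- at least $\kappa m/2$ genes are mixed;
- the coordinates of the average of $\pi$ over the genes differ by at most $M/\sqrt m$.

Condition on such values of $\pi$ for all genes. The vectors $w_a$, $a\in A$, are now independent and identically distributed.

Fix $a$, and let $P$ be the conditional law of its $m$ partners. Define another product law $P'$ by replacing $\pi$ with $\pi+\theta(2,-1,-1)$ in each mixed gene, where
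$$\theta=\frac1\kappa\Big(u+\frac{M+2}{\sqrt m}\Big)\le\kappa .$$
Under $P'$, both $w_a(1)-w_a(2)$ and $w_a(1)-w_a(3)$ have mean at least $u+2/\sqrt m$ and variance at most $1/m$. By Chebyshev's inequality, $P'(a\text{ favors }1)\ge1/2$. Moreover,
$$\mathbb E_P\Big[\Big(\frac{dP'}{dP}\Big)^2\Big]\le\Big(1+\frac{6\theta^2}\kappa\Big)^m\le\exp\Big(\frac{12}{\kappa^3}\big[mu^2+(M+2)^2\big]\Big).$$
Since $12\kappa^{-3}mu^2\le3\kappa\Lambda\le\Lambda/4$, Cauchy–Schwarz gives
$$P(a\text{ favors }1)\ge c_Me^{-\Lambda/4},\qquad c_M=\tfrac14e^{-12(M+2)^2/\kappa^3}.$$

The same bound holds for favoring 2. Divide $A$ into two sets of at least $s/3$ leaves, and look for a leaf favoring 1 in the first and a leaf favoring 2 in the second. Removing the conditioning, we obtain
$$P(F)\ge\Big(1-\frac3{M^2}-\frac4{\kappa m}\Big)\Big(1-\exp\big(-\tfrac13c_M\,s\,e^{-\Lambda/4}\big)\Big)^2.\tag{5}$$

**Step 3: conclusion.**

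For (a), take $M=3$. Since $se^{-\Lambda/4}\ge\epsilon^{1/4}$, (5) gives $P(F)\ge c_3^2\sqrt\epsilon/72$ when $m\ge m_3$. When $m<m_3$, two fixed leaves have partners $b_1$ and $b_2$ in every gene with probability at least $(2\kappa)^{m_3}$, and this implies $F$. So $P(F)\ge2\epsilon$ in both cases, provided that $\epsilon_0$ is small enough in terms of $\kappa$. As $e^{-\Lambda}\le\epsilon/2$, Step 1 proves (a).

For (b), we have $se^{-\Lambda/4}=s^{3/4}$ and $e^{-\Lambda}=1/s$. Choose $M$ with $3/M^2<\eta/2$. Then (5) gives $P(F)-1/s>1-\eta$ whenever $s$ and $m$ exceed a constant depending only on $\eta$ and $\kappa$. ∎

### A.6 Proof of Theorem 2.5

We first analyze a procedure that builds a tree by successive votes. We then show that ASTRAL\* follows this procedure inside a suitable clade. Finally, we nest such clades.

**Step 1: insertion by votes.**

Consider *keys* $1,\dots,k$ and some further items. Suppose that triples have designated rooted topologies, called their *winners*. We build trees $T_1,\dots,T_k$, rooted at an extra leaf 0. The *label* of an edge is the smallest key below it.

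The tree $T_1$ is a single edge from 0 to 1, and all other keys and items lie on this edge. To obtain $T_j$, attach key $j$ to the edge $e$ of $T_{j-1}$ on which it lies. Let $u$ be the label of $e$. Every other $x$ lying on $e$ moves to

- the lower part of $e$, if the winner of $\{u,j,x\}$ is $ux|j$;
- the new pendant edge, if it is $jx|u$;
- the upper part of $e$, if it is $uj|x$.

Now let each of $m$ genes be a Kingman coalescent on $1,\dots,k,a,a'$. In each gene, $a$ and $a'$ enter as a single lineage with probability $r<1$, and separately otherwise. The winner of a triple is its strictly most frequent topology, if there is one. Let $E$ be the event that all triples in $\{1,\dots,k,a\}$ and in $\{1,\dots,k,a'\}$ have winners, and that $a$ and $a'$ lie on different edges of $T_k$.

**Lemma A.2.** *For every $0\le r<1$, we have $\lim_{k\to\infty}\liminf_{m\to\infty}P(E)=1$.*

*Proof.* Take a centered Gaussian array indexed by the rooted triples on the keys $1,2,\dots$, with the covariances that their indicators have in Kingman's coalescent. The array is exchangeable. Almost surely, each triple has a unique topology of largest value, which we take as its winner. Run the procedure with these winners.

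*Distinct keys are eventually separated.* For $x,y$ on the same edge, with label $u$, write $x\sim y$ if the winner of $\{u,x,y\}$ is $xy|u$, and $x<y$ if it is $ux|y$. Inserting a third key $z$ that lies on this edge separates $x$ from $y$ exactly when they have different relations to $z$.

If $x<y$, then at least one of $x,y,z$ would separate the other two. Indeed, if $y$ does not, then $z<y$. If $x$ does not, then $x<z$. When both hold, $z$ separates $x$ from $y$.

For fixed distinct keys $x,y,z,z'>k$, define
$$\begin{aligned}p_k&=P(x,y\text{ share an edge of }T_k),\\ q_k&=P(x,y,z\text{ share an edge of }T_k\text{ and }x\not\sim y),\\ h_k&=P(x,y,z,z'\text{ share an edge of }T_k).\end{aligned}$$
The difference $p_k-p_{k+1}$ is the probability that $k+1,k+2,k+3$ share an edge of $T_k$ and that $k+1$ separates the other two. By the previous paragraph and exchangeability, $q_k\le3(p_k-p_{k+1})$. These bounds are summable, so $q_k\to0$.

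With probability at least $h_k-6q_k$, the four keys share an edge and all six pairs are related by $\sim$. This event is symmetric in $x,y,z$. Conditional on it, the winner of $\{x,y,z\}$ differs from $xy|z$ with probability $2/3$. Take $z=k+1$. Then $x,y,z'$ all move to the pendant edge of $z$, which has label $z$, and $x\not\sim y$ there. Hence $q_{k+1}\ge\frac23(h_k-6q_k)$, and so $h_k\to0$.

*Correlated items are also separated.* Fix $k$. Let $U$ be the part of the array indexed by triples in $\{1,\dots,k\}$. For $x>k$, let $Z_x$ be the part indexed by triples made of $x$ and two of the first $k$ keys.

By exchangeability, the averages of the $Z_x$ converge in $L^2$ to a vector $V$. The differences $\xi_x=Z_x-V$ are uncorrelated with each other and with $(U,V)$. Being jointly Gaussian, they are independent, identically distributed, and independent of $(U,V)$.

Given $(U,V)$, the edge on which $x$ lies is a function of $\xi_x$. Let $\mu_e$ be the conditional probability of edge $e$. Then $h_k=\mathbb E\sum_e\mu_e^4$.

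Return to the $m$ genes. In each gene, $a$ and $a'$ behave as one key with probability $r$, and as two distinct keys otherwise. In both cases, the relevant indicators have mean $1/3$. The cross-covariance of the indicator vectors of $a$ and $a'$ is therefore
$$r\operatorname{Cov}(Z_x)+(1-r)\operatorname{Cov}(V)=\operatorname{Cov}(V)+r\operatorname{Cov}(\xi_x).$$
So the centered frequencies, multiplied by $\sqrt m$, converge in law to $(U,\ V+\xi,\ V+\xi')$. Here $\xi,\xi'$ are $r$-correlated copies of $\xi_x$, independent of $(U,V)$.

The relevant comparisons have no ties in the limit. Put $\nu=\frac{1-r}{3(1+r)}\in(0,1)$. By (P2) and Jensen's inequality,
$$\limsup_{m\to\infty}P(E^c)\le\mathbb E\sum_e\mu_e^{2/(1+r)}=\mathbb E\sum_e\mu_e(\mu_e^3)^\nu\le h_k^\nu,$$
which tends to 0 as $k\to\infty$. ∎

**Step 2: a clade in which ASTRAL\* inserts by votes.**

Let $\eta=\epsilon/4$. Choose an integer $d\ge1/\eta$ and a length $\ell$ with $3e^{-\ell}\le\eta$. Let $H$ be a rooted binary tree with $d$ leaves whose $d-1$ internal edges, counting its stem, all have length $\ell$.

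Two leaves of $H$ merge before the top of its stem with a probability $r<1$ that takes finitely many values. By Lemma A.2, we can fix $k\ge2$ and $m_0$ such that $P(E)\ge1-\eta$ for all these values and all $m\ge m_0$. Given $m_1\ge m_0$, put $\theta=1/(6m_1)$.

A *block* is a clade with an infinite stem and a polytomy at its root. The children of the polytomy are clades $B_1,\dots,B_k$ with infinite stems, together with some copies of $H$. Let $B_0$ be the set of all species outside the block. Write $N$ for the size of the block, $t_j=|B_j|$, and $R_j=N-t_1-\dots-t_j$. We require
$$N\le\theta t_0,\qquad R_j\le\theta t_j^2/N\quad(1\le j\le k).\tag{6}$$
In particular, $R_j\le\theta t_j$ and $t_1\ge\dots\ge t_k$.

Each of $B_0,\dots,B_k$ is one side of a bipartition of every gene tree, and hence of every optimal tree. We treat $B_j$ as key $j$, and root triples by using $B_0$ as an outgroup. Winners do not depend on the choice of representatives.

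**Lemma A.3.** *Let $m\le m_1$, and let $a$ be a leaf in one of the copies of $H$ attached to the polytomy. Suppose that all triples in $\{1,\dots,k,a\}$ have winners. Then every optimal tree $T$ induces $T_k$ on $B_0,\dots,B_k$, and attaches $a$ to the edge chosen by the procedure.*

*Proof.* We show by induction on $j$ that $T$ induces $T_j$ on $B_0,\dots,B_j$, and attaches each $x\in\{B_{j+1},\dots,B_k,a\}$ to the edge of $T_j$ chosen by the procedure. This is trivial for $j=1$.

Assume it for $j-1$. Then $T$ induces $T_j$. Let $v$ be the new node, and let $u$ be the label of the edge it subdivides. We need only consider an $x$ that lay on this edge, so that $T$ attaches it to one of the three edges of $T_j$ at $v$. Suppose this is not the edge given by the winner. Prune $x$ and regraft it on the path of $T$ corresponding to the winning edge.

Only quartets with exactly one leaf in $x$ can change. Fix that leaf, classify the quartets by their other three leaves, and put $W=t_0t_ut_j$.

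If the three leaves lie in $B_0\cup\dots\cup B_j$, the quartet changes only when they lie in three different directions from $v$. Of these triples, $W$ have one leaf in each of $B_0,B_u,B_j$, and each of those gains at least $1/m$. The number of the others is at most
$$(t_0+N)(t_u+R_u)t_j-W\le\big((1+\theta)^2-1\big)W\le3\theta W.$$

Otherwise, one of the three leaves is among the $R_j$ remaining leaves of the block. The quartet does not change if the other two both lie in $B_0$. The number of such quartets that change is therefore at most
$$R_jN(t_0+N)\le2\theta t_j^2t_0\le2\theta W.$$

Each quartet loses at most 1. The score thus increases by at least $W(1/m-5\theta)>0$ for each leaf of $x$, contradicting optimality. ∎

Now let $m_0\le m\le m_1$. Consider one of the $d-1$ branches of a copy of $H$ attached to the polytomy, and take two leaves $a,a'$ below it. By (M1), the rooted gene trees on $a,a'$ and representatives of $B_1,\dots,B_k$ have the law used in Lemma A.2. On the event $E$, Lemma A.3 shows that every optimal tree attaches $a$ and $a'$ to different edges of $T_k$. No edge of such a tree separates $\{a,a'\}$ from $B_0\cup\dots\cup B_k$. The branch is therefore lost with probability at least $1-\eta$.

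**Step 3: nesting the blocks.**

It remains to place almost all species in copies of $H$. Set
$$\alpha_1=1,\qquad\alpha_{j+1}=\theta\alpha_j^2/8,\qquad N_0=2d/\alpha_{k+1}.$$
We define a clade $C(N)$ on $N$ leaves recursively. If $N<N_0$, it is arbitrary. Otherwise it is a block with $\lfloor\alpha_{k+1}N/d\rfloor$ copies of $H$, with $t_j=\lfloor\alpha_jN\rfloor$ for $2\le j\le k$, and with all remaining leaves in $B_1$. Each $B_j$ is a copy of $C(t_j)$.

For $1\le j\le k$, we have $t_j\ge\alpha_jN/2$ and
$$R_j\le2\alpha_{j+1}N=\theta\alpha_j^2N/4\le\theta t_j^2/N.$$
Let the species tree consist of $6m_1+1$ copies of $C(N)$, joined at the root by infinite stems. Every block, at every depth, then satisfies both parts of (6).

In each block, the copies of $H$ at its polytomy hold a fraction at least $\alpha_{k+1}/2$ of its leaves, and each $B_j$ holds a fraction at least $\alpha_k/2$. If $N\ge N_0(2/\alpha_k)^J$, the recursion continues for at least $J$ levels along every line of descent. The fraction of leaves outside all copies of $H$ is then at most $(1-\alpha_{k+1}/2)^J$. Choose $J$ so that this is at most $\eta$.

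The copies of $H$ now contain at least $(1-1/d)(1-\eta)n\ge(1-\eta)^2n$ of the $n-3$ branches. Each such branch appears in a gene tree with probability at least $1-\eta$, by (M2). Each is lost by ASTRAL\* with probability at least $1-\eta$, by Step 2. Both expected fractions in the theorem are therefore at least $(1-\eta)^3>1-\epsilon$.

Finally, (M3) gives a binary species tree with positive finite branch lengths for which both strict inequalities hold for all $m_0\le m\le m_1$. ∎
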